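# Sharp model-free bounds for lifetime consumption under a drawdown constraint in continuous markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elie and Touzi solved the infinite horizon consumption-investment problem under the drawdown constraint $X\ge\alpha X^*$ in the Black and Scholes model. We determine what can be guaranteed when discounted prices form an arbitrary continuous semimartingale. Subject to a necessary integral test, an explicit pathwise strategy finances a concave transform of any unconstrained consumption plan, with the least capital that works for all plans and markets. For constant relative risk aversion $R$ and unit capital, we deduce the exact infimum of the constrained certainty equivalent over the markets whose unconstrained certainty equivalent is at least $M$. It equals $1-\alpha$ if $R<1$. For large $M$, it is asymptotic to $e^{-\alpha}M^{1-\alpha}(\log M)^{-\alpha}$ if $R=1$, and is an explicit multiple of $M^{1-\alpha}$ if $R>1$. For $R\ge1$ we also obtain the exact upper bound. Finally, we extend the finiteness condition of Elie and Touzi to all continuous markets.

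**Key words:** drawdown constraint, optimal consumption, model-free bounds, Azéma–Yor processes.

**AMS subject classifications:** 91G10, 60G44, 93E20.

## 1 Introduction

The consumption-investment problem of Merton [10] is by now understood far beyond the constant coefficients model, see Karatzas and Žitković [8]. A theory in semimartingale markets is also available when the consumption rate is tied to its past maximum, see Tanana [12]. This paper deals with the drawdown constraint on wealth, which requires the discounted wealth to stay above a fraction $\alpha\in(0,1)$ of its running maximum.

Grossman and Zhou [7] introduced this constraint for the long term growth rate of expected utility, without consumption. Cvitanić and Karatzas [3] reduced the constrained problem with power $p$ to the unconstrained one with power $(1-\alpha)p$. Using the Azéma–Yor processes studied in [1], Cherny and Obłój [2] showed that this reduction does not depend on the model: in the long run, the constraint turns a wealth $N$ into $N^{1-\alpha}$. Kardaras, Obłój and Platen [9] obtained the corresponding results for the numéraire property, and showed that the transformed portfolio need not be optimal at a finite random horizon.

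Problems with consumption were treated in the Black and Scholes model by Roche [11], by Elie and Touzi [6] for a general class of utility functions, and by Elie [5] on a finite horizon. Whether the model-free approach extends to them is left open in the introduction of [2]. One feature of [6] suggests that it might. For the power $p$, Assumption 3.2 of that paper is precisely Merton's finiteness condition for the power $(1-\alpha)p$.

We show how far such an extension can go for continuous prices. Let $m$ be a deterministic schedule for spending one unit of capital, and let $F$ be a smooth, increasing, strictly concave function. We compute the least capital which finances $mF(C^0/m)$ under the constraint, for every market and every unconstrained plan $C^0$ of unit cost. It is finite exactly when $\int_1^\infty F'(n)^{1/\alpha}dn<\infty$. The function $n^{1-\alpha}$ of the long term theory just fails this test.

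We then construct complete one-asset markets in which the resulting strategy is asymptotically optimal. This yields, for every constant relative risk aversion, the best possible lower bound on the constrained value in terms of the Merton value of the same agent. The bound takes three different forms, according to whether the risk aversion is below, equal to, or above one. We also give an upper bound, which we prove to be optimal when the risk aversion is at least one.

Three ingredients come from earlier work. Our strategy is a version with consumption of the Azéma–Yor transform of [1, 2, 3]. As in [6], a Legendre-Fenchel transform makes the relevant equation linear. The test of a pathwise guarantee against the maximum of a martingale absorbed at zero appears in Dawid et al. [4], who price lookback guarantees in this way.

Section 2 sets up the problem and Section 3 states the results. Section 4 explains informally where the strategy comes from. All proofs are in Section 5.

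## 2 Problem formulation

We fix $\alpha\in(0,1)$ and a discount rate $\beta>0$. A *market* is a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions, together with a continuous $\mathbb R^d$-valued semimartingale $S$ of discounted prices. We assume neither completeness nor absence of arbitrage. For a continuous process $X$ we write $X^*_t:=\sup_{r\le t}X_r$. The measure $dX^*$ is carried by $\{X=X^*\}$.

A market is called *Brownian* if

- $\mathbb F$ is the augmented filtration of a Brownian motion $W$ under a probability $\mathbb Q$;
- $S_t=\exp(\sigma W_t-\sigma^2t/2)$ for some $\sigma>0$;
- $d\mathbb P/d\mathbb Q$ is $\mathcal F_1$-measurable, bounded, and bounded away from zero.

Such a market is complete and free of arbitrage. By Girsanov's theorem, $S$ has the dynamics of [6], with an adapted risk premium in place of a constant one.

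### 2.1 Consumption plans and the drawdown constraint

A *plan* is a nonnegative progressively measurable process $C$ with locally integrable paths. Given a capital $x>0$ and a predictable $S$-integrable process $\theta$, the wealth is
$$X_t=x+\int_0^t\theta_r\cdot dS_r-\int_0^tC_r\,dr .$$
Let $\mathcal C_\alpha(x)$ be the set of plans for which some $\theta$ gives $X\ge\alpha X^*$. Thus the agent starts at her running maximum. The unconstrained set $\mathcal C_0(x)$ is defined by $X\ge0$.

**Remark 2.1** The constraint holds if and only if $\alpha A\le X\le A$ for some nondecreasing process $A$. It is therefore preserved by sums, by positive scaling, and by adding a nonnegative nondecreasing process. In particular $\mathcal C_\alpha(x)=x\,\mathcal C_\alpha(1)$ is convex, and contains every plan dominated by one of its elements.

A *schedule* is a continuous function $m:\mathbb R_+\to(0,\infty)$ with integral one. We set $\mu_t:=\int_t^\infty m_r\,dr$. Without any trading, $m\in\mathcal C_0(1)$ and $(1-\alpha)m\in\mathcal C_\alpha(1)$.

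**Remark 2.2** Call a *fund* any nonnegative process $N=1+\int\theta\cdot dS$. If $\bar m$ is a plan with $\int_0^\infty\bar m_t\,dt\le1$, then $\bar mN\in\mathcal C_0(1)$. Indeed, it is financed by the wealth $(1-\int_0^t\bar m_r\,dr)N_t$.

### 2.2 Certainty equivalents

Let $p<1$, and consider the criterion $\mathbb E\int_0^\infty e^{-\beta t}U_p(C_t)dt$ with $U_p(c)=c^p/p$, or $U_0=\log$. Put $R:=1-p$. Whenever we use this criterion, the schedule is
$$m_t:=(\beta/R)\,e^{-\beta t/R}.$$
For a nonnegative process $\xi$, set
$$\|\xi\|_r:=\Big(\mathbb E\int_0^\infty\xi_t^r\,m_t\,dt\Big)^{1/r}\quad(r\ne0),\qquad\|\xi\|_0:=\exp\Big(\mathbb E\int_0^\infty m_t\log\xi_t\,dt\Big).$$
An integral whose negative part diverges is taken to be $-\infty$. Since $m_t^{R}$ is proportional to $e^{-\beta t}$, the criterion is an increasing function of $\|C/m\|_p$. We define
$$\mathrm{CE}_\alpha:=\sup_{C\in\mathcal C_\alpha(1)}\|C/m\|_p,\qquad \mathrm{CE}_0:=\sup_{C\in\mathcal C_0(1)}\|C/m\|_p .$$
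In every market $\mathrm{CE}_0\ge1$ and $\mathrm{CE}_\alpha\ge1-\alpha$. By Jensen's inequality, both are equalities when $S$ is constant. So each of these numbers is the capital which would give the same utility to an unconstrained agent with no risky asset.

## 3 The main results

### 3.1 The price of a concave profile

A *profile* is a continuous function $F:\mathbb R_+\to\mathbb R_+$, of class $C^1$ on $(0,\infty)$, whose derivative decreases strictly to $0$. Let $\tilde F(y):=\sup_{n\ge0}(F(n)-ny)$ for $y>0$. Throughout, $\zeta$ denotes a random variable with
$$\mathbb Q[\zeta\le t]=t^{1/\alpha},\quad 0\le t\le1,\qquad\text{so that}\qquad\mathbb E^{\mathbb Q}[\zeta^r]=\frac1{1+\alpha r}\quad\text{for } r>-1/\alpha .$$
We introduce
$$\Psi(y):=\mathbb E^{\mathbb Q}\Big[\frac{\tilde F(y\zeta)}{\zeta}\Big],\qquad\Pi(F):=\inf_{y>0}\{y+\Psi(y)\}.\tag{3.1}$$

**Theorem 3.1** *Let $F$ be a profile and $m$ a schedule.*

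(i) *$\Pi(F)<\infty$ if and only if $\int_1^\infty F'(n)^{1/\alpha}dn<\infty$.*

(ii) *If $\Pi(F)<\infty$, then in every market*
$$mF(C^0/m)\in\mathcal C_\alpha(\Pi(F))\quad\text{for all }C^0\in\mathcal C_0(1).$$

(iii) *If, in some Brownian market, $mF(C^0/m)\in\mathcal C_\alpha(x)$ for all $C^0\in\mathcal C_0(1)$, then $x\ge\Pi(F)$.*

In particular, no capital suffices for $F(n)=n^{1-\alpha}$. A profile equal to $n^{1-\alpha}(\log n)^{-b}$ for large $n$ has a finite price exactly when $b>\alpha$.

### 3.2 The exact lower bound

For $M\ge1$, let
$$\ell(M):=\inf\{\mathrm{CE}_\alpha:\ \text{markets with }\mathrm{CE}_0\ge M\}.$$

**Theorem 3.2** *The infimum is unchanged if it is restricted to Brownian markets, and it is given as follows.*

(i) *If $0<p<1$, then $\ell(M)=1-\alpha$ for all $M$.*

(ii) *If $p=0$, let $w\ge1$ solve $w-1-\log w=\log M$. Then*
$$\ell(M)=\begin{cases}1-\alpha&\text{if }w\le1/(1-\alpha),\\ Me^{-\alpha w}&\text{if }w\ge1/(1-\alpha).\end{cases}$$
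*Hence $\ell(M)\sim e^{-\alpha}M^{1-\alpha}(\log M)^{-\alpha}$ as $M\to\infty$.*

(iii) *If $p<0$, put $j:=-1/p$ and $V:=\zeta^{-1/(j+1)}$. For $c\ge0$, let*
$$J_r(c):=\mathbb E^{\mathbb Q}[(V-c)_+^r],\qquad M_c:=\frac{J_{j+1}(c)^j}{J_j(c)^{j+1}} .$$
*Then $\ell=1-\alpha$ on $[1,M_0]$, every $M\ge M_0$ is of the form $M_c$, and*
$$\ell(M_c)=M_c\Big(c+\frac{J_{j+1}(c)}{J_j(c)}\Big)^{-(j+1)} .\tag{3.2}$$
*In particular, with $\omega:=(j+1)/\alpha$,*
$$\ell(M)=(1-\alpha)^{j+1}M_1^{\alpha}\,M^{1-\alpha}\quad\text{for}\quad M\ge M_1=\Big(\frac\alpha{1-\alpha}\Big)^j\frac{\Gamma(\omega)}{\Gamma(j+1)\Gamma(\omega-j)} .\tag{3.3}$$

Recall that $1-\alpha$ is what the constrained agent obtains without trading. When $R<1$, a market can thus be arbitrarily valuable without the constraint and almost useless with it. When $R\ge1$ this cannot happen. For instance, if $R=2$ and $\alpha=1/2$, then $\ell(M)=1/2$ for $M\le9/8$, and $\ell(M)=\sqrt{3M}/4$ for $M\ge3$.

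### 3.3 The range of possible values

For $p<0$, set $\bar\ell(M):=(1-\alpha)M$. For $0\le p<1$, set
$$\bar\ell(M):=\min_{0\le a\le\alpha}\frac{1-\alpha}{1-a}M^{1-a}=\begin{cases}(1-\alpha)M&\text{if }\log M\le1,\\ e(1-\alpha)\log M&\text{if }1\le\log M\le1/(1-\alpha),\\ M^{1-\alpha}&\text{if }\log M\ge1/(1-\alpha).\end{cases}$$

**Theorem 3.3** *In every market with $\mathrm{CE}_0<\infty$, we have $\mathrm{CE}_\alpha\le\bar\ell(\mathrm{CE}_0)$. If $p\le0$, the closure of the set of pairs $(\mathrm{CE}_0,\mathrm{CE}_\alpha)$ arising from such markets is*
$$\{(M,z):\ M\ge1,\ \ell(M)\le z\le\bar\ell(M)\}.$$

For $0<p<1$, we do not determine the exact upper boundary.

### 3.4 Finiteness of the value

For $0<p\le1$, let $v_\alpha(p):=\sup_{C\in\mathcal C_\alpha(1)}\mathbb E\int_0^\infty e^{-\beta t}C_t^p\,dt$, and define $v_0$ in the same way.

**Theorem 3.4** *Let $0<p\le1$ and $q:=(1-\alpha)p$.*

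(i) *In every market, $v_\alpha(p)\le(1+\beta+q)\,v_0(q)$.*

(ii) *In every market, $v_\alpha(p)<\infty$ implies $v_0(q')<\infty$ for all $q'\in(0,q)$.*

(iii) *If $p<1$, there is a Black and Scholes market with a bounded, deterministic, time-dependent risk premium in which $v_\alpha(p)<\infty$ and $v_0(q)=\infty$.*

By (i), the condition $v_0(q)<\infty$ bounds the constrained value from above for every utility dominated by a multiple of $1+c^p$. For a constant risk premium $\lambda\neq0$, it reads $(1-\alpha)p<\gamma/(1+\gamma)$ with $\gamma=2\beta/\lambda^2$, which is Assumption 3.2 of [6]. Parts (ii) and (iii) show that the condition is necessary up to the endpoint, and that the endpoint cannot be included.

## 4 Guessing the strategy

The argument of this section is formal and is not used in the proofs.

Suppose that the agent holds $y$ units of an unconstrained portfolio with wealth $X^0$ and consumption $C^0$. Since
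$$mF(C^0/m)\le yC^0+m\tilde F(y),\tag{4.1}$$
these units and a cash reserve $\mu\tilde F(y)$ cover the target plan. We therefore ask that the cushion $X-\alpha X^*$ be equal to $yX^0+\mu\tilde F(y)$.

Consider price moves so fast that $\mu$ stays equal to one. Let $\varphi$ be the wealth of the agent when $X^0$ reaches a new record $s$. Self-financing gives $d\varphi=y\,ds$, and the requirement on the cushion gives $(1-\alpha)\varphi=ys+\tilde F(y)$. This equation for $\varphi$ is nonlinear. However, $\Psi:=\varphi-ys$, viewed as a function of $y$, satisfies $\Psi'=-s$ and
$$(1-\alpha)\Psi(y)+\alpha y\Psi'(y)=\tilde F(y).\tag{4.2}$$
The function in (3.1) is the smallest nonnegative solution of (4.2). To account for the passage of time, we shall follow the records of $X^0/\mu$ instead of those of $X^0$.

## 5 The verification argument

### 5.1 Proof of Theorem 3.1 (i) and (ii)

Let $I(y):=(F')^{-1}(y)$ for $y<F'(0+)$, and $I(y):=0$ otherwise. The function $\tilde F$ is nonnegative, convex and $C^1$, with $\tilde F'=-I$. A change of variable gives
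$$\Psi(y)=\frac1\alpha\,y^{1-1/\alpha}\int_0^y\tilde F(\eta)\,\eta^{1/\alpha-2}\,d\eta .\tag{5.1}$$
So $\Psi$ is finite everywhere or nowhere.

Choose $n_1\ge1$ with $F'(n_1)\le1$. Since $\tilde F(\eta)=F(0)+\int_0^\infty(F'(n)-\eta)_+dn$, the difference $\tilde F(\eta)-\int_{n_1}^\infty(F'(n)-\eta)_+dn$ lies in $[0,F(n_1)]$. Moreover $1/\alpha-2>-1$, and
$$\int_0^1(F'(n)-\eta)_+\,\eta^{1/\alpha-2}\,d\eta=\frac{\alpha^2}{1-\alpha}F'(n)^{1/\alpha}\quad\text{for }n\ge n_1 .$$
Part (i) follows from Fubini's theorem.

**Lemma 5.1** *Let $\Pi(F)<\infty$. Then $\Psi$ is a $C^1$ solution of (4.2), and $\Sigma(y):=-\Psi'(y)=\mathbb E^{\mathbb Q}[I(y\zeta)]$ is a decreasing bijection of $(0,\infty)$. With $y_0:=\Sigma^{-1}(1)$,*
$$\Pi(F)=y_0+\Psi(y_0)=\mathbb E^{\mathbb Q}\big[F(I(y_0\zeta))/\zeta\big].\tag{5.2}$$

**Proof.** The first claim follows by differentiating (5.1). The formula for $\Sigma$ follows from the monotone convergence of the difference quotients of $\tilde F$. The function $I$ is nonincreasing, strictly decreasing near zero, and satisfies $I(0+)=\infty$ and $I(\infty)=0$. Since $\zeta$ charges every neighbourhood of zero, $\Sigma$ decreases strictly from $\infty$ to $0$.

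The convex function $y+\Psi(y)$ is therefore minimal at $y_0$. The last equality in (5.2) uses $\tilde F(\eta)=F(I(\eta))-\eta I(\eta)$. □

We turn to (ii). Let $C^0\in\mathcal C_0(1)$, with portfolio $\theta^0$ and wealth $X^0\ge0$. Define
$$s_t:=(X^0/\mu)^*_t,\qquad y_t:=\Sigma^{-1}(s_t),\qquad\varphi_t:=\Psi(y_t)+y_ts_t,\qquad A_t:=\varphi_0+\int_0^t\mu_r\,d\varphi_r .$$
These processes are continuous, adapted and of finite variation. We have $s_0=1$, so $\varphi_0=\Pi(F)$. Since $\Psi'(y_t)=-s_t$, we get $d\varphi=y\,ds\ge0$. Hence $A$ is nondecreasing, and $A_t\ge\mu_t\varphi_t$ because $\mu$ decreases from $1$. Equation (4.2) becomes
$$\tilde F(y_t)=(1-\alpha)\varphi_t-y_ts_t,\qquad\text{whence}\qquad d\tilde F(y)=-\alpha y\,ds-s\,dy .$$
Now set
$$X:=yX^0+\mu\tilde F(y)+\alpha A=y\,(X^0-\mu s)+(1-\alpha)\mu\varphi+\alpha A .\tag{5.3}$$
The first expression gives $X\ge\alpha A$. The second gives $X\le A$ and $X_0=\Pi(F)$. By Remark 2.1, $X$ satisfies the drawdown constraint.

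As $dA=\mu y\,ds$, integration by parts yields
$$dX=y\,dX^0-m\tilde F(y)\,dt+(X^0-\mu s)\,dy .$$
The last term vanishes, since $dy$ is carried by $\{X^0=\mu s\}$. Thus $X$ is the wealth associated with the portfolio $y\theta^0$ and the plan $yC^0+m\tilde F(y)$. We conclude by (4.1) and Remark 2.1. □

### 5.2 A budget inequality and the proof of Theorem 3.1 (iii)

We work in a Brownian market, where the sets $\mathcal C_\alpha(x)$ are the same under $\mathbb P$ and $\mathbb Q$. Fix $h\in(0,1]$. On $[0,h)$, let $G$ be the stochastic exponential of $\int_0^t(h-r)^{-1/2}dW_r$, and set $G_t:=0$ for $t\ge h$.

Since $G_t\to0$ as $t\uparrow h$, the process $G$ is a continuous $\mathbb Q$-local martingale. Optional stopping gives $\mathbb Q[G_h^*\ge s]=1/s$ for $s\ge1$. We may therefore realize $\zeta$ as
$$\zeta=1/D_h,\qquad\text{where}\quad D:=(G^*)^\alpha .$$

**Lemma 5.2** *Every $C\in\mathcal C_\alpha(x)$ satisfies $\mathbb E^{\mathbb Q}\int_0^\infty D_tC_t\,dt\le x$.*

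**Proof.** Let $X$ be an admissible wealth for $C$. Put $K:=X-\alpha X^*$ and $H:=G\,(G^*)^{\alpha-1}$. Then $0\le K\le(1-\alpha)X^*$ and $0\le H\le D$. Moreover
$$dH=(G^*)^{\alpha-1}dG-\frac{1-\alpha}{\alpha}\,dD .$$
It follows that
$$\begin{aligned}d(DK+\alpha X^*H)+DC\,dt={}&D\theta\,dS+\alpha X^*(G^*)^{\alpha-1}dG\\&-\big((1-\alpha)X^*-K\big)\,dD-\alpha(D-H)\,dX^* .\end{aligned}$$
So $DK+\alpha X^*H+\int DC\,dt$ is a nonnegative local supermartingale under $\mathbb Q$, hence a supermartingale. Its initial value is $x$. □

Let $x$ be as in Theorem 3.1 (iii). Take a bounded nonnegative function $n$ of $\zeta$ with $\mathbb E^{\mathbb Q}[n]=1$. By martingale representation, $N_t:=\mathbb E^{\mathbb Q}[n\,|\,\mathcal F_t]$ is a fund, so $mF(N)\in\mathcal C_\alpha(x)$. For $t\ge h$ we have $N_t=n$ and $D_t=1/\zeta$. Lemma 5.2 gives $x\ge\mu_h\mathbb E^{\mathbb Q}[F(n)/\zeta]$. The law of $\zeta$ does not depend on $h$, and therefore
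$$x\ge\mathbb E^{\mathbb Q}[F(n)/\zeta].\tag{5.4}$$

For each integer $i\ge2$, continuity provides $y_i>0$ such that $n_i:=I(y_i\zeta)\wedge i$ has mean one. Let $\tilde F_i(\eta):=\max_{0\le n\le i}(F(n)-n\eta)\ge0$. This maximum is attained at $I(\eta)\wedge i$, so (5.4) reads
$$x\ge y_i+\mathbb E^{\mathbb Q}[\tilde F_i(y_i\zeta)/\zeta].$$
Hence a subsequence of $(y_i)$ converges to some $\bar y\in[0,x]$. For $y>\bar y$, monotone convergence gives $x\ge\bar y+\Psi(y)\ge\Pi(F)-(y-\bar y)$. We let $y\downarrow\bar y$. □

### 5.3 The extremal markets

Let $k:=p/R>-1$, so that $1+k=1/R$. For a positive process $Y$, Hölder's inequality gives
$$\|\xi\|_p\le\|\xi Y\|_1\,\|1/Y\|_k .\tag{5.5}$$
When $p=0$, this follows from Jensen's inequality, provided $\log Y$ is integrable.

Let $g=g(\zeta)\ge0$ satisfy $\mathbb E^{\mathbb Q}[g]=1$. For $p\ne0$, define
$$\mathsf M(g):=\mathbb E^{\mathbb Q}[g^{1/R}]^{1/k},\qquad\mathsf B(g):=\mathbb E^{\mathbb Q}[g^{1/R}\zeta^k]^{1/k}.$$
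For $p=0$, define $\log\mathsf M(g):=\mathbb E^{\mathbb Q}[g\log g]$ and $\log\mathsf B(g):=\mathbb E^{\mathbb Q}[g\log(g\zeta)]$.

**Lemma 5.3** *If $p\ne0$, assume that $g\zeta$ is bounded. If $p=0$, assume that $g\zeta^r$ is bounded for some $r\in(0,1/\alpha)$. Then there is a sequence of Brownian markets along which $\mathrm{CE}_0$ is finite and*
$$\mathrm{CE}_0\to\mathsf M(g),\qquad\limsup\mathrm{CE}_\alpha\le\mathsf B(g).$$

**Proof.** **1.** Suppose first that $g$ is bounded and bounded away from zero. For $h\in(0,1]$, set $d\mathbb P/d\mathbb Q:=g(1/D_h)$ and $g_t:=\mathbb E^{\mathbb Q}[g\,|\,\mathcal F_t]$. By Lemma 5.2 and (5.5) with $Y_t=D_t/g_t$,
$$\mathrm{CE}_\alpha\le\|g_\cdot/D\|_k .$$
For $t\ge h$ we have $g_t/D_t=g\zeta$. For $t\le h$, this ratio lies between $\zeta\inf g$ and $\sup g$. Since $\zeta^k$ and $\log\zeta$ are integrable, the interval $[0,h]$ contributes $O(h)$ to the integral defining $\|g_\cdot/D\|_k$. Hence $\|g_\cdot/D\|_k\to\mathsf B(g)$ as $h\to0$.

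Every $C\in\mathcal C_0(1)$ satisfies $\mathbb E^{\mathbb Q}\int_0^\infty C_t\,dt\le1$. The same argument therefore gives $\mathrm{CE}_0\le\|g_\cdot\|_k\to\mathsf M(g)$. Conversely, let $N$ be the fund replicating $g^{1/R}/\mathbb E^{\mathbb Q}[g^{1/R}]$. It is bounded and bounded away from zero, uniformly in $h$. By Remark 2.2, $\mathrm{CE}_0\ge\|N\|_p\to\mathsf M(g)$.

**2.** In general, let $g^{(i)}$ be $(g\vee i^{-1})\wedge i$ divided by its mean. Then $g^{(i)}\to g$, and $g^{(i)}\le2(1+g)$ for large $i$.

For $p\ne0$, the integrands defining $\mathsf B(g^{(i)})$ are bounded by a multiple of $1/\zeta$. So are those defining $\mathsf M(g^{(i)})$ when $p<0$. For $p=0$, all integrands are bounded in absolute value by a multiple of $\zeta^{-r}(1+|\log\zeta|)$. Dominated convergence applies in these cases. For $\mathsf M$ with $p>0$, we use dominated convergence if $\mathsf M(g)<\infty$, and Fatou's lemma otherwise.

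Thus $\mathsf M(g^{(i)})\to\mathsf M(g)$ and $\mathsf B(g^{(i)})\to\mathsf B(g)$. A diagonal argument concludes. □

### 5.4 Proof of Theorem 3.2

Write $\ell^B\ge\ell$ for the infimum over Brownian markets.

**1. The case $0<p<1$.** Here $\mathsf M(g)^p$ and $\mathsf B(g)^p$ are the norms of $g$ and $g\zeta^p$ in $L^{1/R}(\mathbb Q)$. For small $t>0$, let $\eta:=2M^pt^{p/\alpha}<1$ and
$$g:=(1-\eta)\frac{1-\alpha}{\zeta}+\eta\,t^{-1/\alpha}\mathbf 1_{\{\zeta\le t\}} .$$
The second term has norm $2M^p$, so $\mathsf M(g)>M$. By Minkowski's inequality,
$$\mathsf B(g)^p\le(1-\alpha)^p+2M^pt^p .$$
Applying Lemma 5.3 and letting $t\to0$, we get $\ell^B(M)\le1-\alpha$. This proves (i).

For $p\le0$, we use the profiles $F(n)=n^{1-a}$ with $\alpha<a<1$ if $p=0$, and $F(n)=(n^p+\nu)^{1/p}$ with $\nu>0$ if $p<0$. They have a finite price by Theorem 3.1 (i), and they satisfy $\|F(\xi)\|_p=F(\|\xi\|_p)$. By Theorem 3.1 (ii),
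$$\ell(M)\ge\underline\ell(M):=(1-\alpha)\vee\sup_F\frac{F(M)}{\Pi(F)} .\tag{5.6}$$
In the next two steps we match profiles with densities.

**2. The case $p=0$.** For $w\ge1/(1-\alpha)$, let $a:=\alpha w/(w-1)\in(\alpha,1]$ and $g:=w^{-1}\zeta^{-1/a}$. Then $g$ has mean one, and $-\log\zeta$ is exponential with mean $\alpha w$ under $g\,d\mathbb Q$. Hence
$$\log\mathsf M(g)=w-1-\log w,\qquad\mathsf B(g)=\mathsf M(g)e^{-\alpha w}.$$
At $w=1/(1-\alpha)$ we find $\mathsf B(g)=1-\alpha$.

For larger $w$, take $F(n)=n^{1-a}$. The variable $I(y_0\zeta)$ is proportional to $\zeta^{-1/a}$ and has mean one, so it equals $g$. By (5.2), $\Pi(F)=w^a$. Therefore
$$F(\mathsf M(g))/\Pi(F)=\mathsf M(g)\,e^{-a(w-1)}=\mathsf B(g).$$

**3. The case $p<0$.** We have $1/R=j/(j+1)$ and $\zeta^k=V$. For $c\ge0$, let $g:=(V-c)_+^{j+1}/J_{j+1}(c)$ and $\rho:=J_{j+1}(c)/J_j(c)$. Then $g\zeta$ is bounded. Since $\mathbb E^{\mathbb Q}[V(V-c)_+^j]=(c+\rho)J_j(c)$,
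$$\mathsf M(g)=M_c,\qquad\mathsf B(g)=M_c\,(c+\rho)^{-(j+1)} .$$
At $c=0$ we find $\mathsf B(g)=1/J_{j+1}(0)=1-\alpha$.

For $c>0$, define $\nu$ by $(\nu c)^j=J_j(c)$. The corresponding profile satisfies
$$F(n)=n\,(1+\nu n^{1/j})^{-j},\qquad F'(n)=(1+\nu n^{1/j})^{-(j+1)} .$$
Thus $n:=I(c^{j+1}\zeta)=(V-c)_+^j/J_j(c)$. This variable has mean one, so $y_0=c^{j+1}$. On $\{n>0\}$ we have $1+\nu n^{1/j}=V/c$. It follows that $F(n)/\zeta=c^jVn$ everywhere, and (5.2) gives $\Pi(F)=c^j(c+\rho)$. Finally $\nu M_c^{1/j}=\rho/c$, so that
$$\frac{F(M_c)}{\Pi(F)}=\frac{M_c\,c^j(c+\rho)^{-j}}{c^j(c+\rho)}=\mathsf B(g).$$

We have $\mathbb Q[V>v]=v^{-\omega}$ for $v\ge1$. For $c\ge1$ and $r\in\{j,j+1\}$, the Beta integral gives
$$J_r(c)=c^{r-\omega}\,\Gamma(r+1)\Gamma(\omega-r)/\Gamma(\omega).$$
Hence $\rho=c\alpha/(1-\alpha)$ and $M_c=c^\omega M_1$ for $c\ge1$, with $M_1$ as in (3.3). So (3.3) follows from (3.2). Also, the continuous function $c\mapsto M_c$ tends to infinity, and takes every value in $[M_0,\infty)$.

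**4. Conclusion for $p\le0$.** Let $M_*$ be the value of $\mathsf M(g)$ at $w=1/(1-\alpha)$, respectively at $c=0$. Jensen's inequality gives $M_*>1$. By Steps 2 and 3, each $M'\ge M_*$ equals $\mathsf M(g)$ for one of the above densities. For any such density, Lemma 5.3 yields
$$\underline\ell(M)\le\ell(M)\le\ell^B(M)\le\mathsf B(g)\le\underline\ell(M')\quad\text{for }1\le M<M' .\tag{5.7}$$
In particular $\underline\ell$ is finite. It is nondecreasing, and $\underline\ell(M)/M$ is nonincreasing, so it is continuous.

Letting $M'\downarrow M$ in (5.7) gives $\underline\ell=\ell=\ell^B$ on $[M_*,\infty)$. Letting $M\uparrow M'$ gives $\underline\ell(M')=\mathsf B(g)$. At $M_*$ this value is $1-\alpha$, so $\ell=\ell^B=1-\alpha$ on $[1,M_*]$ by monotonicity. The equivalent in (ii) follows from $e^{w}=eMw$ and $w\sim\log M$. □

### 5.5 Proof of Theorem 3.3

The next lemma rests on the change of variable of Cvitanić and Karatzas [3], in the form given in [6, Section 2.2].

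**Lemma 5.4** *Let $x<1$, $C\in\mathcal C_\alpha(x)$ and $a\in[0,\alpha]$. There exist a positive fund $N$ and a plan $\bar m$ with $\int_0^\infty\bar m_t\,dt\le1$ such that*
$$C\le\frac{1-\alpha}{1-a}\,\bar m\,N^{1-a}.$$

**Proof.** Adding $1-x$ in cash, we obtain a wealth $X$ for $C$ with $X_0=1$ and $K:=X-\alpha X^*\ge(1-\alpha)(1-x)$. Let $c:=C/K$, let $N$ be the stochastic exponential of $\int K^{-1}\theta\cdot dS$, and put $Z_t:=N_t\exp(-\int_0^tc_r\,dr)$. Since $dX^*$ is carried by $\{K=(1-\alpha)X^*\}$, Itô's formula gives
$$K=(1-\alpha)\,Z\,(X^*)^{-\alpha/(1-\alpha)} .$$
From $K\le(1-\alpha)X^*$ and $X^*\ge1$, we get $(X^*)^{1/(1-\alpha)}\ge Z\vee1$. Hence $K\le(1-\alpha)Z^{1-a}$. We take $\bar m_t:=(1-a)c_t\exp(-(1-a)\int_0^tc_r\,dr)$. □

**1. The inequality.** With $a=0$, Lemma 5.4 and Remark 2.2 give $\mathrm{CE}_\alpha\le(1-\alpha)\mathrm{CE}_0$ on letting $x\uparrow1$. For $0\le p<1$, Hölder's inequality gives
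$$\|C/m\|_p\le\frac{1-\alpha}{1-a}\,\|\bar mN/m\|_p^{1-a}\,\|\bar m/m\|_p^{a}\le\frac{1-\alpha}{1-a}\,\mathrm{CE}_0^{1-a},$$
because $\|\bar m/m\|_p\le\|\bar m/m\|_1\le1$. For $p=0$, the first step is the additivity of the logarithm. We let $x\uparrow1$ and minimize over $a$.

**2. Convexity.** Let $p\le0$. We use the coordinates $(\mathrm{CE}_0^p,\mathrm{CE}_\alpha^p)$ if $p<0$, and $(\log\mathrm{CE}_0,\log\mathrm{CE}_\alpha)$ if $p=0$. Let $\mathcal S$ be the closure of the set of attainable pairs in these coordinates.

Given two markets, form a third in which a coin, observed at time zero, selects one of them. Strategies can be chosen separately on the two branches, so the coordinates are averaged. Hence $\mathcal S$ is convex, and it suffices to show that it contains the graphs of $\ell$ and $\bar\ell$.

The market with constant $S$ gives the common endpoint of these graphs at $M=1$. By Lemma 5.3, Theorem 3.2 and the continuity of $\ell$, the set $\mathcal S$ contains the graph of $\ell$ over $[M_*,\infty)$. The flat part follows by convexity.

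If $p<0$, then $\mathcal S$ contains the origin, since $\ell(\infty)=\infty$. The graph of $\bar\ell$ lies on the segment from the origin to $(1,(1-\alpha)^p)$, and we are done.

**3. The upper boundary for $p=0$.** Fix $r\in[\beta,\beta/(1-\alpha)]$ and $h,\Lambda>0$. Let $W$ be a $\mathbb P$-Brownian motion, and let
$$dS=S\lambda\,(dW+\lambda\,dt),\qquad S_0=1 .$$
In each period $[ih,(i+1)h)$, we set $\lambda=\Lambda$ until $S$ reaches $(1+rh)S_{ih}$, and $\lambda=0$ afterwards. Call the period a success if this level is reached. Since $\log S$ has volatility $\Lambda$ and drift $\Lambda^2/2$ until then, the probability of success tends to one as $\Lambda\to\infty$.

For $C\in\mathcal C_0(1)$, the process $X/S+\int(C/S)\,dt$ is a nonnegative local martingale. Also $S_t\le e^{r(t+h)}$. So (5.5), with $Y_t=e^{-r(t+h)}$, gives $\mathrm{CE}_0\le e^{rh+r/\beta}$.

Let $b:=(1-\alpha)/(1+2\alpha rh)$. As long as all past periods were successes, the constrained agent invests the amount $b$ in $S$ at the start of each period and holds it to the end. From the second period on, she also consumes at the rate $br$. After the first failed period she neither trades nor consumes. Her wealth stays in $[1-b,\,1+2brh]$, and $1-b=\alpha(1+2brh)$. Her plan $C$ therefore belongs to $\mathcal C_\alpha(1)$.

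As $\Lambda\to\infty$ and then $h\to0$, we have $C_t\to(1-\alpha)r$ in probability for each $t>0$. Apply Fatou's lemma to the admissible plans $(1-\eta)C+\eta(1-\alpha)m$, whose ratio to $m$ is bounded away from zero, and then let $\eta\to0$. This gives
$$\liminf\mathrm{CE}_\alpha\ge\|(1-\alpha)r/m\|_0=e(1-\alpha)r/\beta=\bar\ell(e^{r/\beta}).$$
The function $\bar\ell$ is continuous and strictly increasing. By Step 1, the pairs $(\mathrm{CE}_0,\mathrm{CE}_\alpha)$ thus converge to $(e^{r/\beta},\bar\ell(e^{r/\beta}))$. So $\mathcal S$ contains the middle piece of the graph of $\bar\ell$.

In logarithmic coordinates, the first piece is a segment with both ends in $\mathcal S$. The third is a half-line of slope $1-\alpha$ starting in $\mathcal S$. Since $\log\ell(M)/\log M\to1-\alpha$, its direction is a recession direction of the closed convex set $\mathcal S$. Both pieces therefore lie in $\mathcal S$. □

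### 5.6 Proof of Theorem 3.4

(i) Let $C\in\mathcal C_\alpha(x)$ with $x<1$. Lemma 5.4 with $a=\alpha$, together with $q\le p\le1$, gives
$$C^p\le\bar m^pN^q\le(\bar mN)^q+\bar mN^q .\tag{5.8}$$
The first term on the right contributes at most $v_0(q)$.

For the second, set $C^0_t:=\int_0^te^{-(t-s)}\bar m_sN_s\,ds$. The cumulative consumption of this plan never exceeds that of $\bar mN$, so $C^0\in\mathcal C_0(1)$. Since $\bar m_s\,ds$ has mass at most one, Jensen's inequality gives $(C_t^0)^q\ge\int_0^te^{-q(t-s)}\bar m_sN_s^q\,ds$. Hence
$$v_0(q)\ge\frac1{\beta+q}\,\mathbb E\int_0^\infty e^{-\beta s}\bar m_sN_s^q\,ds .$$
We conclude by letting $x\uparrow1$.

(ii) Choose $a\in(\alpha,1)$ with $q'':=(1-a)p>q'$. Apply Theorem 3.1 to $F(n)=n^{1-a}$ and $m_t=\eta e^{-\eta t}$. If $v_\alpha(p)<\infty$, we obtain, for every $\eta>0$,
$$\sup_{C^0\in\mathcal C_0(1)}\mathbb E\int_0^\infty e^{-(\beta+\eta ap)t}(C_t^0)^{q''}dt<\infty .$$
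With $s:=q'/q''<1$, Hölder's inequality bounds $\mathbb E\int_0^\infty e^{-\beta t}(C^0_t)^{q'}dt$ by
$$\Big(\mathbb E\int_0^\infty e^{-(\beta+\eta ap)t}(C_t^0)^{q''}dt\Big)^s\Big(\int_0^\infty e^{-\beta t+\eta apst/(1-s)}dt\Big)^{1-s}.$$
The last factor is finite for small $\eta$.

(iii) Let $dS=\sigma S(dW+\lambda(t)dt)$, where $W$ is a $\mathbb P$-Brownian motion and
$$\frac{q\lambda(t)^2}{2(1-q)}=\beta-\frac{(1-q)\beta}{1+\beta t}.$$
Put $f(t):=(1+\beta t)^{-(1-q)}$. A positive fund satisfies $dN=N\pi(dW+\lambda\,dt)$ for some process $\pi$. The drift rate of $N^q$ is
$$q\pi\lambda-\tfrac12q(1-q)\pi^2\le\frac{q\lambda^2}{2(1-q)} .$$
Hence $L_t:=e^{-\beta t}N_t^q/f(t)$ is a supermartingale, and it is a martingale for $\pi=\lambda/(1-q)$.

Take this last fund, and let $\bar m$ be the probability density proportional to $(1+\beta t)^{-1}\mathbf 1_{[0,T]}$. By Remark 2.2,
$$v_0(q)\ge\Big(\int_0^T\frac{dt}{1+\beta t}\Big)^{1-q}\longrightarrow\infty\quad\text{as }T\to\infty .$$

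On the other hand, let $(N,\bar m)$ be as in (5.8). The process $(1-\int_0^t\bar m_r\,dr)L_t+\int_0^t\bar m_rL_r\,dr$ is a nonnegative local supermartingale, so $\mathbb E\int_0^\infty\bar m_tL_t\,dt\le1$. Young's inequality gives $f\bar m^p\le\bar m+f^{1/(1-p)}$. By the first inequality in (5.8), and letting $x\uparrow1$,
$$v_\alpha(p)\le1+\int_0^\infty(1+\beta t)^{-(1-q)/(1-p)}dt .$$
This is finite because $q<p$. □
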